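# Heavy-Traffic Minimax Regret of Queueing Bandits With Linear Reward and Workload Fairness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the QLBF model of Wang, Xie and Lui, a server divides its capacity among queues, observes one aggregate reward, and pays a weighted variance penalty on the queue lengths. They give regret bounds of $O(\sqrt T\log T)$ and $\Omega(\sqrt T)$ against the utility greedy action. We show that with random arrivals the optimal rate is governed by the capacity slack $\epsilon$. We assume a fixed number of queues, arrival variances bounded below, weights in a fixed positive interval, and a positive regularizer. An algorithm that knows neither $\epsilon$ nor $T$ has expected regret $O\big(\log(2+\epsilon^+\sqrt T)/(\epsilon^++T^{-1/2})\big)$ at every load. For every such arrival distribution with $|\epsilon|$ small, we prove a matching lower bound for large $T$, using Gaussian noise and weights that depend on the current queue lengths. The minimax regret therefore passes from $\epsilon^{-1}\log T$ to $\sqrt T$ as the load becomes critical. For constant weights, the regret is $O(\log T)$ uniformly over $\epsilon\ge0$, and this is tight for equal weights near critical load.**

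***Index Terms*—Fairness, heavy traffic, linear bandits, regret lower bounds.**

## I. Introduction

Schedulers in edge computing and wireless networks often share one resource among several queues while observing only the total benefit. Wang, Xie and Lui [1] formalized this task as QLBF (queueing linear bandits with nonlinear fairness guarantee). Their upper and lower bounds differ by one logarithmic factor, which seems to leave little room for improvement. However, their lower bound is built on deterministic arrivals. We ask how far the regret can be reduced when the traffic is random.

Consider a toy example with two queues and unit capacity. In each slot, each queue receives one job with probability $(1-\epsilon)/2$. While the server splits its capacity evenly, the reward reveals only $\mu_1+\mu_2$, although the allocation decision depends on $\mu_1-\mu_2$. An even split can be maintained only while the backlog absorbs the difference between the two arrival streams. When the system is nearly empty, service has to follow the arrivals, and the scheduler learns $\mu_1-\mu_2$ for free. This happens in a fraction of about $\epsilon+t^{-1/2}$ of the first $t$ slots. The example suggests a regret of $1/(\epsilon t+\sqrt t)$ in slot $t$.

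We prove that the sum of these terms is the minimax regret near critical load, under the assumptions of Section III. Table I lists the results.

TABLE I
Expected Regret Under Assumption 1. Lower Bounds Use Gaussian Noise and $T\ge T_0$.

| Weights | Slack | Regret |
|---|---|---|
| May depend on current queue lengths | $T^{-1/2}\le\epsilon\le\epsilon_0$ | $\Theta(\epsilon^{-1}\log(2+\epsilon\sqrt T))$ |
| May depend on current queue lengths | $-\epsilon_0\le\epsilon\le T^{-1/2}$ | $\Theta(\sqrt T)$ |
| Constant | $\epsilon\ge0$ | $O(\log T)$ |
| All equal to one | $0\le\epsilon\le\epsilon_0$ | $\Theta(\log T)$ |
| Set one slot early, bounded arrival densities | $\epsilon\ge0$ | $O(\log T)$ |

The main difficulty is the lower bound. A learner controls the queue lengths, so it may pay a small regret to steer the system toward informative states. We construct weights under which the greedy action follows the gradient of a logarithmic barrier. Under these weights, the information that any policy collects in one direction is bounded by its squared deviations from a fixed greedy rule, plus a term of order $\epsilon^+t+\sqrt t$. The construction works however narrow the interval of allowed weights is.

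Section II reviews related work and Section III states the model. Section IV presents the algorithm, Section V the regret bounds, and Section VI their implications. Section VII contains the proofs and Section VIII concludes.

## II. Related Works

The closest work is [1], whose model and benchmark we keep. We know of no sharper published bounds for it. Other work on learning in queues studies queue-length criteria under unknown service rates [2]–[5], or unknown rewards of job–server assignments [6]. Krishnasamy et al. [7] showed that work conservation gives free exploration when learning the $c\mu$ rule. We borrow their idea of exploring only when samples are scarce. There, each queue–server link yields its own observations. In QLBF only a sum is observed, so serving every queue often does not by itself identify the rewards.

Greedy contextual bandit algorithms succeed when contexts are diverse [8] or randomly perturbed [9]. Theorem 2(ii) is in the spirit of [9]. In our main setting, the state depends on past actions and the weights can react to the random arrivals. The amount of diversity must then be derived, and it depends on the load.

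Our lower bound uses the principle that a low-regret policy learns little more than the benchmark does. This principle is known from dynamic pricing [10], [11] and linear quadratic control [12], where it is often combined with the van Trees inequality [13]. The new step is the weight rule that gives the principle its sharp dependence on load. We also use a packing argument of Russo and Van Roy [14], a drift argument for state-space collapse as in [15], and a variational construction of matrix scalings as in [16].

## III. Model and Problem Formulation

### A. Queueing Model

There are $K\ge2$ queues and a server of capacity $c$. The arrival vectors $\Lambda_t\in[0,b]^K$ are i.i.d. with distribution $\mathcal D$, independent coordinates, and mean $\lambda$. The *slack* is $\epsilon\triangleq c-\mathbf 1^T\lambda$, and $\epsilon^+\triangleq\max\{\epsilon,0\}$. The queue lengths and the workload satisfy
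$$L_0=0,\qquad L_t=L_{t-1}-A_t+\Lambda_t,\qquad W_t\triangleq\mathbf 1^TL_t .$$

### B. Action and Feedback

In slot $t$, the environment first reveals a weight vector $w_t$, which may depend on the past. The learner then chooses
$$A_t\in\mathcal A_t\triangleq\{A:0\le A\le L_{t-1},\ \mathbf 1^TA\le c\}$$
and observes $R_t=\mu^TA_t+\eta_t$. The unknown vector $\mu\ge0$ has Euclidean norm $\|\mu\|\le d$. The noise is conditionally zero-mean and sub-Gaussian with variance proxy $g^2$. Finally, $\Lambda_t$ is drawn independently of everything earlier and is observed.

### C. Fairness and Utility Function

The penalty in [1] is the variance of the weighted queue lengths plus $\xi$ times their squared norm. It equals $\|L_t\|_{H_t}^2\triangleq L_t^TH_tL_t$, where
$$H_t\triangleq\operatorname{diag}(w_t)\,Q\,\operatorname{diag}(w_t),\qquad Q\triangleq(\xi+1/K)I-\mathbf 1\mathbf 1^T/K^2 .$$
Up to a term that does not depend on $A$, the expected utility is
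$$u_t(A)=\mu^TA-s\|L_{t-1}+\lambda-A\|_{H_t}^2. \tag{1}$$

*Assumption 1:* The parameters $s$ and $\xi$ are positive. Every arrival coordinate has variance at least $\sigma^2>0$. All weights lie in $[1,r]$ for some $r>1$.

Any compact positive interval of weights reduces to this case by rescaling $s$. With $h\triangleq r^2(\xi+1)$, we have $\xi I\preceq H_t\preceq hI$. The off-diagonal entries of $H_t$ are negative.

Put $\delta\triangleq\sigma^2/(4b)$ and $p\triangleq(\delta/b)^K$. The positive and negative parts of $\Lambda_{k,t}-\lambda_k$ each have mean at least $\sigma^2/(2b)=2\delta$. Hence
$$\lambda_k\ge2\delta,\qquad \mathbb P\big(\pm(\Lambda_{k,t}-\lambda_k)\ge\delta\big)\ge\delta/b\quad\text{for each sign}. \tag{2}$$

### D. Online Learning Problem

Let $A_t^*$ maximize $u_t$ over $\mathcal A_t$. As in [1], define $\mathrm{reg}_t\triangleq u_t(A_t^*)-u_t(A_t)$ and $\mathrm{Reg}_T\triangleq\sum_{t\le T}\mathrm{reg}_t$. Our rate is
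$$\Psi_T(\epsilon)\triangleq\frac{\log(2+\epsilon^+\sqrt T)}{\epsilon^++T^{-1/2}} .$$

A *constant* depends only on the positive parameters $K,b,c,d,g,s,\xi,\sigma,r$. In particular, it does not depend on $\epsilon$ or $T$. The letter $C$ denotes a large constant that may change between occurrences.

Similarly, $Y_t$ denotes any nonnegative random variable with $\mathbb P(Y_t>x\sqrt t)\le Ce^{-x^2/C}$ for all $x\ge0$. Such variables include $C\sqrt t$ and are closed under sums and constant multiples. By the maximal Azuma inequality, they include $\max_{\tau\le t}|M_\tau|$ for every martingale started at zero with increments bounded by $C$.

We write $P\triangleq I-\mathbf 1\mathbf 1^T/K$ and $a\triangleq\lambda+(\epsilon/K)\mathbf 1$, so that $\mathbf 1^Ta=c$. If $|\epsilon|\le\delta$, then $a\ge\delta\mathbf 1$.

## IV. Algorithm Design

### A. The Main Idea

The algorithm acts greedily and explores only when the traffic has supplied too little information. Exploration needs care, since serving the wrong queue can cost regret proportional to the workload. Set
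$$\Gamma\triangleq d/s+2h(Kb+c),\qquad B\triangleq2K(\Gamma+hc)/\xi .$$
Call slot $t$ *high* if $W_{t-1}\ge B$, and *low* otherwise. In a high slot, the *active* queues are
$$S_t\triangleq\{k:(H_tL_{t-1})_k\ge\max_j(H_tL_{t-1})_j-\Gamma\}.$$
In a low slot, $S_t$ contains all queues. Let $\Sigma\triangleq\{A\ge0:\mathbf 1^TA=c\}$, and let $\Sigma_t$ be the part of $\Sigma$ supported on $S_t$.

A *plug-in action* maximizes (1) over $\mathcal A_t$ after $(\mu,\lambda)$ is replaced by some $(\mu',\lambda')\in[0,d]^K\times[0,b]^K$.

*Lemma 1:*

(a) In a high slot, every active queue is longer than $c$. Every plug-in action lies in $\Sigma_t$ and also maximizes its objective over $\Sigma$. Every action in $\Sigma_t$ has regret at most $C$.

(b) In every slot, $\mathrm{reg}_t\ge s\xi\|A_t-A_t^*\|^2$. A plug-in action satisfies
$$\mathrm{reg}_t\le C\Big(\sum_{k\in S_t}(\mu_k'-\mu_k)^2+\|\lambda'-\lambda\|^2\Big).$$

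### B. Constructing the Estimates

Fix $\gamma\triangleq\delta/(16K)$. Samples are stored in initially empty *baskets* $1,2,\dots$. The sample $(A_t,R_t)$ enters the first basket whose actions span a subspace at distance at least $\gamma$ from $A_t$. It is discarded if there is no such basket. A basket is *full* when it holds $K$ samples. Let $n_t$ be the largest $n$ such that baskets $1,\dots,n$ are full after slot $t$.

The algorithm uses three estimates.

- The estimate $\hat\mu_t$ is least squares on the first $m$ baskets, where $m$ is the largest power of two not exceeding $n_{t-1}$.
- A *probe* of queue $k$ plays $ce_k$. The estimate $\tilde\mu_{k,t}$ averages $R/c$ over the first $\lceil\sqrt t\rceil$ probes of queue $k$. It is zero if there have been fewer.
- The estimate $\hat\lambda_t$ averages $\Lambda_1,\dots,\Lambda_{t-2}$. It is zero for $t\le2$.

Reward estimates are clipped coordinatewise to $[0,d]$.

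**Algorithm 1:** In each slot $t$:

1. If $n_{t-1}\ge\sqrt t$, play the plug-in action for $(\hat\mu_t,\hat\lambda_t)$.
2. Otherwise $t$ is a *backup* slot. If it is high and some active queue has had fewer than $\sqrt t$ probes, probe that queue. If not, play the plug-in action for $(\tilde\mu_t,\hat\lambda_t)$.
3. Observe $R_t$ and $\Lambda_t$, and update the baskets.

Fix a $(\gamma/c)$-net $\mathcal V$ of the unit sphere, of constant size. Let $N_t(v)$ count the slots $\tau\le t$ with $|v^TA_\tau|\ge2\gamma$.

*Lemma 2:* We have $\min_{v\in\mathcal V}N_t(v)\le Kn_t$. Moreover, for every $x>0$,
$$\mathbb E\big[\|\hat\mu_t-\mu\|^4\,\mathbb 1\{n_{t-1}\ge x\}\big]\le C/x^2 .$$

## V. Regret Analysis

Assumption 1 is in force throughout.

### A. Regret Upper Bound

Let $U_t$ count the low slots up to $t$. The next lemma says that low slots fill baskets at a constant rate, whatever the weights are.

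*Lemma 3:* Under Algorithm 1, $U_\tau\le Cn_\tau+Y_t$ simultaneously for all $\tau\le t$. Also, $\epsilon^+t\le Cn_t+Y_t$.

*Theorem 1:* For every load, every weight process and every $T$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_T]\le C\,\Psi_T(\epsilon).$$

The regret is thus $O(\epsilon^{-1}\log T)$ for positive slack and $O(\sqrt T)$ at any load. The factor $1/\epsilon$ disappears in two cases.

*Theorem 2:* Let $\epsilon\ge0$ and $T\ge2$. Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}_T]\le C\log T$ if either condition holds:

(i) The weight vector is constant over time.

(ii) Each $w_t$ is determined before $\Lambda_{t-1}$ is drawn, and each arrival coordinate has a density bounded by $f$. Here $\gamma$ is taken sufficiently small, and $\gamma$ and $C$ may depend on $f$.

### B. Regret Lower Bound

Let $\mu^\circ\triangleq\frac{d}{2\sqrt K}\mathbf 1$. Let $A_t^\circ$ be the plug-in action for $(\mu^\circ,\lambda)$ at the learner's current state. The following lemma is our main construction.

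*Lemma 4:* Let $|\epsilon|\le\delta$. There are a rule $\mathsf w:\mathbb R_+^K\to[1,r]^K$ and a set of *regular* states such that the following hold when $w_t=\mathsf w(L_{t-1})$.

(a) If $L_{t-1}$ is regular, then slot $t$ is high and $A_t^\circ\ge(\delta/2)\mathbf 1$.

(b) For every policy, every $\mu$ and every $t$,
$$\mathbb E\sum_{\tau\le t}\Big(\|A_\tau-a\|^2+\mathbb 1\{L_{\tau-1}\text{ irregular}\}\Big)\le C\Big(\mathbb E\sum_{\tau\le t}\|A_\tau-A_\tau^\circ\|^2+\epsilon^+t+\sqrt t\Big).$$

Part (a) makes the greedy action sensitive to the rewards. Part (b) limits what any policy can learn in directions orthogonal to $a$.

*Theorem 3:* There are constants $\epsilon_0,T_0>0$ with the following property. Let $\mathcal D$ be any arrival distribution with $|\epsilon|\le\epsilon_0$. Let the noise be i.i.d. $\mathcal N(0,g^2)$, and let $w_t=\mathsf w(L_{t-1})$. For $T\ge T_0$, every policy satisfies
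$$\sup_\mu\mathbb E[\mathrm{Reg}_T]\ge\Psi_T(\epsilon)/C,$$
even if it knows $\mathcal D$, $\mathsf w$ and $T$.

In this range, Theorems 1 and 3 show that the minimax regret over rewards, noise and weights is $\Theta(\Psi_T(\epsilon))$ for each arrival distribution separately. Theorem 2(i) cannot be improved in general either.

*Theorem 4:* Let $w_t=\mathbf 1$ for all $t$, and let the noise be i.i.d. $\mathcal N(0,g^2)$. There are constants $\epsilon_0,T_0>0$ such that, if $|\epsilon|\le\epsilon_0$ and $T\ge T_0$, every policy satisfies $\sup_\mu\mathbb E[\mathrm{Reg}_T]\ge(\log T)/C$.

## VI. Applications

*Fixed Priorities:* The two weight choices discussed in [1] are equal weights and reciprocal arrival rates. With known rates, both are constant, so Theorem 2(i) gives logarithmic regret up to and including critical load. This covers the Bernoulli traffic and equal weights of the simulations in [1].

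*Backlog-Driven Priorities:* A base station or edge node may revise priorities using the current backlog. Theorem 3 shows that some such rules raise the long-run cost of learning by a factor of order $1/\epsilon$. For arrivals with bounded densities, Theorem 2(ii) shows that delaying each revision by one slot removes this factor.

## VII. Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Write $L=L_{t-1}$, $H=H_t$ and $G=HL$. Let $u'$ be the plug-in objective. On $\mathcal A_t\cup\Sigma$,
$$\big|\partial_ku'/(2s)-G_k\big|\le\Gamma/2. \tag{3}$$

(a) Let $j$ maximize $G_j$. Then $G_j\ge L^THL/W_{t-1}\ge\xi W_{t-1}/K\ge2\Gamma+2hc$. Since $H$ has negative off-diagonal entries, an active queue has $hL_k\ge G_k>hc$. Thus $\Sigma_t\subseteq\mathcal A_t$.

By (3), the objective strictly increases when unused capacity, or service given to an inactive queue, is moved to queue $j$. The maximizers over $\mathcal A_t$ and over $\Sigma$ therefore both lie in $\Sigma_t$, and so they coincide. The partial derivatives of $u_t$ indexed by $S_t$ differ by at most $4s\Gamma$. By concavity, every action in $\Sigma_t$ has regret at most $4sc\Gamma$.

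(b) The first inequality follows from strong concavity and the optimality of $A_t^*$. Up to a constant term, $u'(A)=u_t(A)+y^TA$ with $y=\mu'-\mu+2sH(\lambda'-\lambda)$. Since $u'(A_t)\ge u'(A_t^*)$ and both actions are supported on $S_t$,
$$\mathrm{reg}_t\le y^T(A_t-A_t^*)\le\|y_{S_t}\|\sqrt{\mathrm{reg}_t/(s\xi)} .$$
This gives the second inequality. ∎

### B. Proof of Lemma 2

Basket $n_t+1$ is not full, so some unit vector $v$ is orthogonal to all its actions. An action with $|v^TA_\tau|\ge\gamma$ was eligible for this basket and is not in it. It was therefore stored in an earlier basket, and there are at most $Kn_t$ such actions. The net point $v'$ nearest to $v$ has $N_t(v')\le Kn_t$.

For a full basket, the matrix $\sum AA^T$ has determinant at least $\gamma^{2K}$ and trace at most $Kc^2$. It therefore dominates $I/C$.

Fix $m$, and let $M=\sum A_\tau\eta_\tau$ over the samples stored in baskets $1,\dots,m$ before slot $t$. Storage is decided before $\eta_\tau$ is seen, and there are at most $Km$ terms. Each coordinate of $M$ is thus sub-Gaussian with variance proxy $Kmc^2g^2$, and $\mathbb E\|M\|^4\le Cm^2$. When these baskets are full, their least squares error is at most $C\|M\|/m$. Summing $C/m^2$ over the powers of two $m>x/2$ completes the proof. ∎

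### C. Proof of Lemma 3

A *target* is a vector $x$ with $\|x-\lambda\|_\infty\le\delta$. Define the tracking event
$$E_{\tau,m}(x)\triangleq\Big\{\Big\|\sum_{i=\tau}^j(\Lambda_i-x)\Big\|_\infty\le b\ \text{ for all }\tau\le j<\tau+m\Big\}.$$
It occurs if each increment $\Lambda_{k,j}-x_k$ is nonpositive when its running sum is positive, and nonnegative otherwise. By (2), its probability is at least $p^m$.

If $\mathbf 1^Tx\le c$, then on this event
$$W_j\le\max\{W_{\tau-1},B\}+c+2Kb\qquad(\tau\le j<\tau+m). \tag{4}$$
To see this, let $i$ be the last low slot in $[\tau,j]$, or let $i=\tau$ if there is none. Slots $i+1,\dots,j$ use full capacity, while the arrivals in slots $i,\dots,j$ total at most $(j-i+1)c+2Kb$.

*Lemma 5:* Call slot $\tau$ an *anchor* if $L_{\tau-1}$ lies in a given set. Suppose that every unit vector $v$ has a target $x$ with $|v^Tx|\ge4\gamma$ such that, at every anchor,
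$$\|L_{\tau+m-1}-L_{\tau-1}\|\le C\quad\text{on }E_{\tau,m}(x),$$
with $C$ independent of $m$. Then, simultaneously for all $\tau\le t$, the number of anchors up to $\tau$ is at most $Cn_\tau+Y_t$.

*Proof:* Fix $v\in\mathcal V$ and its target. Total service equals total arrivals minus the change in queue lengths. At an anchor $i$, the event $E_i\triangleq E_{i,m}(x)$ therefore implies
$$\Big|\sum_{j=i}^{i+m-1}v^TA_j\Big|\ge4\gamma m-C\ge2\gamma m,$$
once $m$ is a large constant. The window then contains a slot with $|v^TA_j|\ge2\gamma$. Each slot lies in at most $m$ windows, so
$$\sum_{i\le\tau}\mathbb 1\{i\text{ is an anchor}\}\,\mathbb 1_{E_i}\le mN_\tau(v)+m .$$
The sum $\sum_i\mathbb 1\{i\text{ is an anchor}\}(\mathbb 1_{E_i}-\mathbb P(E_i))$ splits by residues modulo $m$ into $m$ martingales with bounded increments. Since $\mathbb P(E_i)\ge p^m$, the number of anchors is at most $CN_\tau(v)+Y_t$. Minimize over $v\in\mathcal V$ and apply Lemma 2. ∎

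Now take the low slots as anchors. On the box $\lambda-\delta\mathbf 1\le x\le\lambda$, the function $v^Tx$ varies by $\delta\|v\|_1\ge\delta$. Some point of this box thus has $|v^Tx|\ge\delta/2\ge4\gamma$.

If $\epsilon\ge0$, this point has $\mathbf 1^Tx\le c$, and (4) bounds the queue lengths throughout the window. Lemma 5 gives the first claim.

If $\epsilon<0$, we show directly that $U_t\le Y_t$. Let $X_t=\mathbf 1^T(\Lambda_t-\lambda)$, $V_0=0$ and $V_t=(V_{t-1}+X_t)^+$. Then $V_t\le W_t$ by induction. The total reflection $\sum_{\tau\le t}(V_{\tau-1}+X_\tau)^-$ equals $-\min_{0\le j\le t}\sum_{i\le j}X_i$, which is at most $Y_t$.

Put $m=\lceil B/\delta\rceil+1$. Starting from a low slot, with probability at least $p^m$ the next $m$ increments are all at most $-\delta$. They then cause a reflection of at least $\delta$. The same splitting into $m$ martingales gives $U_t\le Y_t$.

For the second claim, high slots use full capacity, so
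$$c(t-U_t)\le\sum_{\tau\le t}\mathbf 1^T\Lambda_\tau\le(c-\epsilon)t+Y_t .$$
Hence $\epsilon^+t\le cU_t+Y_t\le Cn_t+Y_t$. ∎

### D. Proof of Theorem 1

By Lemma 3, it suffices to apply the following lemma with $\nu=\epsilon^+$.

*Lemma 6:* Suppose $0\le\nu\le C$ and $\nu t\le Cn_t+Y_t$ for all $t$. Then $\mathbb E[\mathrm{Reg}_T]\le C\Psi_T(\nu)$.

*Proof:* Note that $\mathbb E\|\hat\lambda_t-\lambda\|^4\le C/t^2$.

*Non-backup slots.* By Lemmas 1 and 2, slot $t$ contributes at most $C/\sqrt t$ in expectation. If $\nu>0$, the hypothesis also gives $\mathbb P(n_{t-1}<\nu t/C)\le Ce^{-\nu^2t/C}$. Split on this event, and apply Lemma 2 and the Cauchy–Schwarz inequality. The contribution is at most
$$\frac C{\nu t}+\frac C{\sqrt t}e^{-\nu^2t/C}\le\frac C{\nu t}.$$
These slots therefore contribute at most $C\sum_{t\le T}(\nu t+\sqrt t)^{-1}\le C\Psi_T(\nu)$.

*Backup slots.* Let $Z_t$ be their total regret up to $t$. We claim that $\mathbb E[Z_t^2]\le Ct$.

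- There are at most $K\lceil\sqrt t\rceil$ probes, and each costs at most $C$.
- In a high backup slot $\tau$ without a probe, every active queue has at least $\lceil\sqrt\tau\rceil$ probes. Lemma 1(b) and the sub-Gaussian bound used for Lemma 2 show that this contribution has $L^2$ norm at most $C/\sqrt\tau$.
- If $\tau\le t$ is the last backup slot, the low backup slots number at most $U_{\tau-1}+1\le C\sqrt t+Y_t$, by Lemma 3. Each costs at most $C$.

The triangle inequality in $L^2$ proves the claim.

A backup slot in $(t,2t]$ requires $n_t<\sqrt{2t}$, which has probability at most $Ce^{-\nu^2t/C}$. By Cauchy–Schwarz, the expected backup regret in $(t,2t]$ is at most $C\sqrt t\,e^{-\nu^2t/C}$. Summing over powers of two gives $C\min\{\sqrt T,1/\nu\}\le C\Psi_T(\nu)$. ∎

### E. Proof of Theorem 2

By Lemma 6, it suffices to show that $t\le Cn_t+Y_t$.

*Case (i).* By Theorem 1, we may assume that $\epsilon$ is below a small constant, which is at most $\delta$. Let $\Pi$ be the $H$-orthogonal projection onto $\mathbf 1^\perp$, and put $z_t=\Pi L_t$. Then
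$$L_t=z_t+W_t\,\frac{H^{-1}\mathbf 1}{\mathbf 1^TH^{-1}\mathbf 1},$$
so $Hz_t$ and $HL_t$ differ by a multiple of $\mathbf 1$.

Write $z=z_{t-1}$, and let $\omega$ be the largest entry of $Hz$ minus the smallest. Since $\mathbf 1^Tz=0$, we have $\xi\|z\|^2\le z^THz\le\omega\|z\|_1$. For $x\in\Sigma$ with $x\ge\delta\mathbf 1$, we have $x^THz\le c\max_k(Hz)_k-\delta\omega$. In a high slot, every $A\in\Sigma_t$ has $A^THz\ge c\max_k(Hz)_k-c\Gamma$. Hence
$$z_{t-1}^TH(x-A)\le C-\|z_{t-1}\|_H/C. \tag{5}$$
In low slots, (5) holds for every feasible action because $z_{t-1}$ is bounded.

Apply (5) with $x=a$, together with
$$\|z+y\|_H\le\|z\|_H+\frac{2z^THy+\|y\|_H^2}{2\|z\|_H}.$$
For small $\epsilon$, there is a constant $Z$ such that $\|z_t\|_H$ has conditional drift at most $-1/C$ whenever $\|z_{t-1}\|_H>Z$. Call the other slots anchors. The process $\|z_t\|_H$ is nonnegative and has bounded increments, so
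$$t\le C\cdot\#\{\text{anchors up to }t\}+Y_t .$$

It remains to verify the hypothesis of Lemma 5. Given a unit vector $v$, take $x=a\pm(\delta/2)Pv$, with the sign chosen so that $|v^Tx|=|v^Ta|+(\delta/2)\|Pv\|^2$. This is a target in $\Sigma$, and $x\ge\delta\mathbf 1$. If $v$ has entries of both signs, then $\|Pv\|^2\ge1/(2K)$. Otherwise $|v^Ta|\ge\delta$. In both cases $|v^Tx|\ge4\gamma$.

On $E_{\tau,m}(x)$, the vector $\tilde z_j=z_j-\Pi\sum_{i=\tau}^j(\Lambda_i-x)$ stays within $C$ of $z_j$ and has increments $\Pi(x-A_j)$. By (5),
$$\|\tilde z_j\|_H^2-\|\tilde z_{j-1}\|_H^2\le C-\|\tilde z_{j-1}\|_H/C .$$
Starting from an anchor, $\tilde z_j$ and $z_j$ are therefore bounded independently of $m$. The workload rises by at most $C$, by (4). It falls by at most $Kb$, because $\mathbf 1^Tx=c$. Lemma 5 now applies.

*Case (ii).* Decrease $\gamma$ so that $\gamma\le c/(4\sqrt K)$ and $2^{K+4}\sqrt K\gamma f\le\delta/c$. The earlier proofs remain valid. Fix $v\in\mathcal V$. After a change of sign, some $k$ has $v_k\ge K^{-1/2}$.

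Call slot $t$ *silent* if it is high, $A_{k,t}>0$ and $|v^TA_t|<2\gamma$. A silent slot is not a probe. The support $S$ of its action contains some $j$ with $v_j<2\gamma/c\le v_k/2$.

By Lemma 1(a), $A_t$ maximizes the plug-in objective over the affine space $\{A:A_{S^c}=0,\ \mathbf 1^TA=c\}$. Thus $A_t=\Pi_S\Lambda_{t-1}+y_S$, where $\Pi_S$ is the $H_t$-orthogonal projection onto the direction space. For each fixed $S$, both $\Pi_S$ and $y_S$ are determined before $\Lambda_{t-1}$ is drawn.

Since $\Pi_S$ fixes $e_k-e_j$, some coefficient of the linear form $v^T\Pi_S$ has magnitude at least $1/(4\sqrt K)$. The density bound and a union bound over $S$ show that slot $t$ is silent with conditional probability at most $\delta/c$. Hence there are at most $\delta t/c+Y_t$ silent slots up to $t$.

Starting from the last low slot and using $\epsilon\ge0$ gives $W_t\le Y_t$. By (2), queue $k$ has therefore received service at least $2\delta t-Y_t$. Every slot that serves it is low, silent, or counted by $N_t(v)$. It follows that $\delta t\le c(N_t(v)+U_t)+Y_t$. Lemmas 2 and 3 complete the proof. ∎

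### F. Proof of Lemma 4

We first show that no policy can keep the workload small very often.

*Lemma 7:* If $\epsilon\le\delta$, every policy satisfies $\sum_{\tau<t}\mathbb E(1+W_\tau)^{-2}\le C(\epsilon^+t+\sqrt t)$.

*Proof:* Let $X_t=\mathbf 1^T(\Lambda_t-\lambda)-\epsilon^+$, $V_0=0$ and $V_t=(V_{t-1}+X_t)^+$. Induction gives $V_t\le W_t$, and Doob's inequality gives $\mathbb EV_t\le C\sqrt t$.

The function $F(y)=y^+-\log(1+y^+)$ is convex, with $0\le F'\le1$ and $F''(y)=(1+y)^{-2}$ for $y>0$. By (2), $\mathbb P(X_t\ge\delta)\ge p$. Hence
$$\mathbb E[F(V_t)\mid V_{t-1}]\ge F(V_{t-1})-\epsilon^++\frac{p\delta^2}{2(1+\delta+V_{t-1})^2}.$$
Sum over time and use $F(V_t)\le V_t$. ∎

*Step 1: The barrier.* Set
$$\rho=\frac{r-1}{2K^2(r+1)},\qquad\kappa=4K\big(8(b+c)^2+2\big),\qquad D=\max\Big\{4(b+c),\frac{2\kappa K}\delta\Big\}.$$
For a state $L$ with workload $W$, define
$$\ell=PL+\rho W\mathbf 1,\qquad q_k=\frac1{\max\{\ell_k,D\}},\qquad q_0=\frac1{\max\{\rho W,D\}},$$
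and let $q=(q_1,\dots,q_K)$. The mean of the entries of $\ell$ is $\rho W$, so $\min_kq_k\le q_0\le\max_kq_k$. Consequently,
$$\|q\|^2\le4K\|Pq\|^2+2Kq_0^2. \tag{6}$$

Let $\varphi(0)=0$ and $\varphi'(y)=-1/\max\{y,D\}$. The barrier is $\Phi(L)=\sum_k\varphi(\ell_k)$. Call $L$ *regular* if $\min_k\ell_k\ge D$ and $W\ge W^\circ$, where $W^\circ\ge B$ is a sufficiently large constant.

*Step 2: Weights in regular states.* We make the greedy action for $\mu^\circ$ equal to
$$\bar A\triangleq a-\kappa Pq .$$
This vector lies in $\Sigma$, and its entries are at least $\delta-\kappa/D\ge\delta/2$.

Put $x=L+\lambda-\bar A$. Regularity gives $0\le\ell_k\le K\rho W$. For large $W^\circ$,
$$|x_k-W/K|\le K\rho W+b+c\le\frac{r-1}{r+1}\cdot\frac WK .$$
Hence $x>0$ and $x_j/x_i\le r$ for all $i,j$.

Let $y>0$ be the unique minimizer of $\frac12y^TQy-\sum_kx_k\log y_k$, and set $w_k=y_k/x_k$. The first-order conditions read $(Qy)_k=1/w_k$. The matrix $H$ for these weights therefore satisfies $Hx=\mathbf 1$.

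If $w_i>w_j$, then $(Qy)_i<(Qy)_j$. This gives $y_i<y_j$, and hence $w_i/w_j<x_j/x_i\le r$. We may thus define $\mathsf w(L)=w/\min_kw_k\in[1,r]^K$.

With these weights and reward vector $\mu^\circ$, the gradient of (1) at $\bar A$ is a multiple of $\mathbf 1$. So $\bar A$ is the maximizer over $\Sigma$, and Lemma 1(a) gives $A^\circ=\bar A$. This proves part (a).

*Step 3: Weights in irregular states.* Here set $\mathsf w(L)=\mathbf 1$. We claim that every state with $W\ge W^\circ$ satisfies
$$q^T(A^\circ-a)\le-\kappa\|Pq\|^2. \tag{7}$$
In regular states this is an equality. In an irregular state with $W\ge W^\circ$, some $q_k$ equals $1/D$, so $q^Ta\ge\delta/D$.

Since $H=Q$ there, Lemma 1(a) shows that each queue served by $A^\circ$ is within $C$ of the longest queue. Such a queue has $\ell_k\ge\rho W-C$. For large $W^\circ$, this gives $q^TA^\circ\le\delta/(2D)$. The claim follows from $\kappa\|Pq\|^2\le\kappa K/D^2\le\delta/(2D)$.

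*Step 4: Drift under an arbitrary policy.* Evaluate $q$ and $q_0$ at $L_{t-1}$. In one slot, each $\ell_k$ changes by at most $2(b+c)\le D/2$. Along this change, $\varphi''\le4q_k^2$ almost everywhere. The second-order remainder of $\Phi$ is thus at most $8(b+c)^2\|q\|^2$.

The linear map $L\mapsto\ell$ is the identity on $\mathbf 1^\perp$ and multiplies $\mathbf 1$ by $K\rho<1$. The mean increment of $L$ is
$$\lambda-A_t=(a-A_t^\circ)+(A_t^\circ-A_t)-(\epsilon/K)\mathbf 1 .$$
When $W_{t-1}\ge W^\circ$, we have $a-A_t^\circ\in\mathbf 1^\perp$. By (7), the first-order drift of $\Phi$ is then at most
$$-\kappa\|Pq\|^2+\|q\|\big(\|A_t-A_t^\circ\|+\epsilon^+\big).$$
Using (6), the value of $\kappa$ and Young's inequality, we obtain
$$\mathbb E[\Phi(L_t)-\Phi(L_{t-1})\mid L_{t-1},A_t]\le-\|q\|^2+\|A_t-A_t^\circ\|^2+(\epsilon^+)^2+Cq_0^2. \tag{8}$$
When $W_{t-1}<W^\circ$, we have $q_0\ge1/C$, and (8) holds after enlarging $C$.

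Now $\Phi(L_0)=0$, $\Phi(L_t)\ge-C\log(t+1)$ and $q_0\le C/(1+W_{t-1})$. Summing (8) and applying Lemma 7 gives
$$\mathbb E\sum_{\tau\le t}\|q(L_{\tau-1})\|^2\le\mathbb E\sum_{\tau\le t}\|A_\tau-A_\tau^\circ\|^2+C(\epsilon^+t+\sqrt t).$$
Every irregular state has $\|q\|\ge1/C$, and every regular state has $\|A^\circ-a\|\le\kappa\|q\|$. Thus $\|A^\circ-a\|^2+\mathbb 1\{\text{irregular}\}\le C\|q\|^2$ in all states. Part (b) follows from the triangle inequality. ∎

### G. Proof of Theorem 3

For a unit vector $v$ and $0<\Delta\le d/(2\sqrt K)$, let $\mu=\mu^\circ+\theta v$, where $\theta$ has density $\Delta^{-1}\cos^2(\pi\theta/(2\Delta))$ on $[-\Delta,\Delta]$. All these reward vectors are admissible. Expectations now include $\theta$, and $\mathcal R\triangleq\mathbb E[\mathrm{Reg}_T]$. It suffices to bound $\mathcal R$ from below.

Lemma 1(b) gives $\|A_t^*-A_t^\circ\|\le C\Delta$, and hence
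$$\mathbb E\sum_{\tau\le t}\|A_\tau-A_\tau^\circ\|^2\le C(\mathcal R+\Delta^2t)\qquad(t\le T). \tag{9}$$

A mean squared error bound would not suffice, because the error could concentrate on irregular states. We use a small-ball form of the van Trees argument.

*Lemma 8:* Suppose the weights are a fixed function of the queue lengths. Every estimator $\hat\theta$ computed before $R_t$ is observed satisfies
$$\mathbb P(|\hat\theta-\theta|\le x)\le x\sqrt{I_t},\qquad I_t\triangleq\frac{\pi^2}{\Delta^2}+\frac1{g^2}\sum_{\tau<t}\mathbb E(v^TA_\tau)^2 .$$

*Proof:* Condition on the arrivals and the learner's random seed, whose laws do not involve $\theta$. Let $F(\theta,y)$ be the joint density of $\theta$ and $y=(R_1,\dots,R_{t-1})$. Its score $\partial_\theta\log F$ is the prior's score plus $g^{-2}\sum_{\tau<t}\eta_\tau v^TA_\tau$. These terms are orthogonal, so the score has overall second moment $I_t$.

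Since $F$ vanishes at $\theta=\pm\Delta$, we have $\sup_\theta F\le\frac12\int|\partial_\theta F|\,d\theta$. Therefore
$$\mathbb P(|\hat\theta-\theta|\le x)\le2x\,\mathbb E\!\int\sup_\theta F\,dy\le x\,\mathbb E|\partial_\theta\log F|\le x\sqrt{I_t}.\qquad∎$$

Choose $v\perp a$ and $\Delta^2=\epsilon^++T^{-1/2}$. The choice of $\epsilon_0\le\delta$ and $T_0$ makes $\Delta$ as small as needed below. We have $|v^TA_\tau|\le\|A_\tau-a\|$ and $\sqrt t\le\Delta^2t+\Delta^{-2}$.

Let $\beta_t$ be the probability that $L_{t-1}$ is irregular. By Lemma 4(b) and (9), there is a constant $C_0$ such that, for $t\le T$,
$$\max\Big\{I_t,\ \sum_{\tau\le t}\beta_\tau\Big\}\le J_t\triangleq C_0(\mathcal R+\Delta^{-2}+\Delta^2t). \tag{10}$$

In a regular state, the maximizer of $u_t$ over $\{A:\mathbf 1^TA=c\}$ is $A_t^\circ+\theta\zeta_t$, where $\mathbf 1^T\zeta_t=0$ and $2sPH_t\zeta_t=Pv$. Since $a>0$, the vector $v$ has entries of both signs, so $\|Pv\|^2\ge1/(2K)$. Hence $1/C\le\|\zeta_t\|\le C$. For small $\Delta$, this maximizer lies in $\Sigma$ by Lemma 4(a), and therefore equals $A_t^*$.

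Define $\hat\theta_t=\zeta_t^T(A_t-A_t^\circ)/\|\zeta_t\|^2$ in regular states, and $\hat\theta_t=0$ otherwise. In regular states, Lemma 1(b) gives $\mathrm{reg}_t\ge(\hat\theta_t-\theta)^2/C$. Lemma 8 with $x=1/(2\sqrt{J_t})$ yields
$$C\,\mathbb E[\mathrm{reg}_t]\ge\frac{1/2-\beta_t}{J_t}.$$

By (10) and summation by parts, $\sum_{t\le T}\beta_t/J_t\le1+C_0\Delta^2\sum_{t\le T}1/J_t$. When $C_0\Delta^2\le1/4$, it follows that
$$C\mathcal R+1\ge\frac14\sum_{t\le T}\frac1{J_t}\ge\frac1{4C_0\Delta^2}\log\frac{J_{T+1}}{J_1}.$$

Put $y=\Delta^2\mathcal R$ and $X=\Delta^2\sqrt T=1+\epsilon^+\sqrt T$. For $\Delta\le1$, the last display gives
$$C(y+\Delta^2)\ge\log\Big(1+\frac{X^2}{y+2}\Big).$$
If $y\ge X$, then $y\ge\log(1+X)$. Otherwise the right side is at least $\log(1+X/3)\ge\frac13\log(1+X)$, and the term $C\Delta^2$ can be absorbed for small $\Delta$. In both cases
$$\mathcal R\ge\frac{\log(1+X)}{C\Delta^2}=\frac{\Psi_T(\epsilon)}C.\qquad∎$$

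### H. Proof of Theorem 4

Use the same prior with $v$ proportional to $(1,2,\dots,K)$, and with $\Delta$ a small constant chosen below. Here $H=Q$. By Lemma 1(a), in a high slot $A_t^*$ is the Euclidean projection onto $\Sigma$ of
$$L_{t-1}+\lambda+\frac{\theta v}{2s(\xi+1/K)} .$$
Let $\chi_t$ be the gap between the two largest entries of $L_{t-1}+\lambda$. Call a slot *sensitive* if it is high and $\chi_t\le c-\delta/2$. We first show that sensitive slots are frequent.

Call a slot *faulty* if it is low or $\|A_t-A_t^\circ\|>\iota$, where $\iota\le\delta/4$ is a small constant. By (9) and Lemma 7, the expected number of faulty slots up to $t\le T$ is at most
$$F_t\triangleq C\big(\mathcal R+(\Delta^2+\epsilon^+)t+\sqrt t\big).$$

Inequality (5) holds for $A_t^\circ$ and $x=a$. For small $\iota$ and $\epsilon_0$, the drift of $\|z_t\|_H$ is therefore at most $-1/C$ in non-faulty slots where $\|z_{t-1}\|_H$ exceeds a constant. Since $z_t=PL_t$, there is a constant integer $j\ge0$ with
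$$\sum_{\tau\le t}\mathbb P(\chi_\tau\le c+j\delta/2)\ge t/C-F_t .$$

In a high slot, subtracting $A_t^\circ$ from $L_{t-1}+\lambda$ leaves a gap of $(\chi_t-c)^+$. With probability at least $p$, we have $0\le\Lambda_t\le\lambda$, and (2) gives $\lambda_k\le c-\delta$. If slot $t$ is not faulty, this event implies $\chi_{t+1}\le\max\{\chi_t,c\}-\delta/2$. For $x\ge c$, therefore,
$$\mathbb P(\chi_{t+1}\le x-\delta/2)\ge p\big(\mathbb P(\chi_t\le x)-\mathbb P(t\text{ is faulty})\big).$$
Sum over time and apply this inequality $j+1$ times. The expected number of sensitive slots up to $t$ is then at least $t/C-CF_t$. For sufficiently small $\Delta$ and $\epsilon_0$, it is at least $2\alpha t-C(\mathcal R+1)$, with a constant $\alpha>0$.

In a sensitive slot, $A_t^*$ serves at least two queues for every $|\theta|\le\Delta$, provided $\Delta$ is small. The map $\theta\mapsto v^TA_t^*$ is continuous and piecewise linear. On a piece with support $S$, its slope is
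$$\frac{\sum_{k\in S}(v_k-\bar v_S)^2}{2s(\xi+1/K)}\ge\frac1C,$$
where $\bar v_S$ is the mean of $v$ on $S$. Let $\hat\theta_t\in[-\Delta,\Delta]$ be the point where this map is closest to $v^TA_t$. Then $\mathrm{reg}_t\ge(\hat\theta_t-\theta)^2/C$ in sensitive slots.

Since $I_t\le Ct\le C(t+\mathcal R)$, Lemma 8 gives
$$C\,\mathbb E[\mathrm{reg}_t]\ge\frac{\mathbb P(t\text{ is sensitive})-\alpha}{t+\mathcal R}.$$
Summation by parts yields $C\mathcal R\ge\alpha\log\big(T/(1+\mathcal R)\big)-C$. Hence $\mathcal R\ge(\log T)/C$ for $T\ge T_0$. ∎

## VIII. Conclusion

Under Assumption 1, the expected regret bound of [1] can be improved to $O(\Psi_T(\epsilon))$. Near critical load and for large $T$, no better rate holds for all admissible weight rules. Flow conservation supplies information whenever the system is nearly empty, and state-dependent weights can keep the total free information at that order. With constant weights and nonnegative slack, the regret is logarithmic uniformly in the load.

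Our constants are not optimized and grow rapidly with $K$, so the sharp dependence on $K$, $\sigma$ and $r$ is not determined here. All results use the one-step greedy benchmark of [1] and make no claim about the optimal dynamic policy.
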